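\documentclass[12pt,notitlepage]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo,enumitem,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{itemsep=3pt,topsep=5pt}

\newcommand{\R}{\mathbb R}
\newcommand{\uu}{\mathrm{u}}
\newcommand{\VV}{\mathrm{V}}
\newcommand{\NN}{\mathrm{N}}

\begin{document}
\title{Stable matching under regulation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang (2026) shows that a market with finitely many agreements and continuous transfers has a setwise stable outcome if a regulator signs every agreement, ordinary agents satisfy hereditary individual rationality, and all agents have continuous utilities and finite willingness to pay. We give a shorter proof. Once the regulator's own deletion constraints are dropped, its problem for each set of agreements is a maximization over a closed subset of a simplex, and the dropped constraints hold automatically at the overall optimum. The proof needs only upper semicontinuity of the regulator's utility. Under the same monetary conditions, the method also extends Huang's result on deletion alignment to continuous transfers, although alignment is restrictive in that setting.
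\end{abstract}

\section{Introduction}\label{sec:introduction}

Stability is hard to guarantee when any group of agents may contract. Substitutable preferences suffice in two-sided markets (e.g., \citealp{KC82}), but not in the roommates problem (\citealp{GS62}). \citet{H26} recovers existence by having a regulator sign every agreement and by requiring of the other agents \textbf{hereditary individual rationality} (HIR): an agent who wants to keep all of a bundle also wants to keep all of any part of it. The main theorem of that paper, its Proposition~4, concerns finitely many agreements with continuous transfers. It states that, under HIR, continuity, and finite willingness to pay, the regulator has a best individually rational outcome, and every such outcome is setwise stable.

Most of the work in Huang's proof, the only earlier one known to us, goes into a lemma showing that the individually rational transfers form a compact set. The lemma bounds the transfer coordinates through a chain of four estimates. It then passes to exponentiated utilities to show that the deletion constraints of all agents, the regulator included, are closed.

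We prove the theorem without this lemma, by removing the regulator from both the constraints and the coordinates. The regulator maximizes over all outcomes that are individually rational for the \emph{ordinary} agents. Under HIR this family is closed under taking subsets, so a maximizer is individually rational for the regulator at no further cost. The regulator's transfers need no estimates either. Each ordinary payment is bounded above, and any outcome worth considering has the sum of these payments bounded below. These inequalities describe a simplex. The complete proof appears in Section~\ref{subsec:existence}, and its only outside input is the Weierstrass theorem.

The shorter argument also applies where the conclusion of the compactness lemma is false. First, the regulator's utility need only be upper semicontinuous. This admits a hard budget constraint for the regulator, under which the individually rational transfers may fail to be closed. Second, \citet[Proposition~8]{H26} shows in finite-contract markets that HIR can be replaced, agent by agent, with \textbf{deletion alignment} (DEL), meaning that the regulator gains from any deletion from which the agent gains. Remark~2 of that paper leaves open whether the regulator's optimum is then attained with continuous transfers. We show that it is, under the monetary conditions of the main theorem, even though the individually rational transfers may be unbounded. This extension has limited economic reach: if the regulator's utility is nondecreasing in money, agents covered by DEL sign no contracts at individually rational outcomes.

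Our proof retains two ideas from \citet{H26}: HIR caps each ordinary payment through singleton bundles, and HIR keeps the outsiders of a block individually rational. What we change is the optimization problem and the reason it has a solution. Selecting a central agent's best outcome is an older idea. \citet[footnote~2]{H23} notes that it yields a stable matching when there is one firm, and \citet[Theorem~2]{JOP22} obtain existence for one firm with transfers and arbitrary feasibility constraints. \citet{D04} constructs stable outcomes in hierarchies by letting the top agent optimize subject to guarantees for subordinates. Solving a relaxed problem and then verifying the omitted constraints is a standard device of contract theory, as is confining a principal's choice to a compact set (for the latter, see \citealp{GH83}).

Section~\ref{sec:framework} recalls the framework. Section~\ref{sec:transfers} proves the main theorem, and Section~\ref{sec:del} treats deletion alignment. The appendix supplies the one additional argument needed for that extension.

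\section{Framework}\label{sec:framework}

\subsection{Preliminaries}

The model is that of \citet{H26}. The finite set of agents $I=\{r\}\cup J$ consists of a regulator $r$ and ordinary agents $J$, with $r\notin J$. Every contract $x$ in the contract set $X$ is signed by a set $\NN(x)$ containing $r$ and at least one ordinary agent. For $Y\subseteq X$, put $Y_i=\{x\in Y:i\in\NN(x)\}$ and $\NN(Y)=\bigcup_{x\in Y}\NN(x)$.

In a \textbf{finite-contract market}, $X$ is finite and all its subsets are \textbf{outcomes}. Outcomes with continuous transfers are defined in Section~\ref{subsec:setting}. In both markets, outcomes are finite, and the empty set and all subsets of outcomes are outcomes. Agent $i$ ranks outcomes by a utility $\uu_i(Y)\in\R\cup\{-\infty\}$ that depends only on its bundle $Y_i$, with $\uu_i(\varnothing)\in\R$. In a finite-contract market, every complete and transitive preference over bundles has such a representation.

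\subsection{Setwise stability}

An outcome $Y$ is \textbf{individually rational for $i$} if $\uu_i(Y)\ge\uu_i(Y')$ for all $Y'\subseteq Y$. This property depends only on $Y_i$. Let $\mathcal A$ be the family of outcomes that are individually rational for all agents. The blocking convention below is the one that \citet{H26} adopts from \citet{EO06}, \citet{KW09}, and \citet{BH21}.

\begin{definition}[Setwise stability]\label{def:stable}
A nonempty finite set $Z\subseteq X\setminus Y$ \textbf{setwise blocks} an outcome $Y$ if some outcome $Y^*$ with $Z\subseteq Y^*\subseteq Y\cup Z$ is individually rational for every $i\in\NN(Z)$ and gives each such agent $\uu_i(Y^*)>\uu_i(Y)$. The \textbf{setwise stable} outcomes are the members of $\mathcal A$ that no set setwise blocks.
\end{definition}

\subsection{Hereditary individual rationality}

\begin{definition}[Hereditary individual rationality]\label{def:hir}
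Agent $i$ satisfies \textbf{HIR} if, whenever an outcome is individually rational for $i$, so are all its subsets.
\end{definition}

Because utility depends only on the agent's own contracts, this is equivalent to Huang's formulation in terms of bundles.

\section{Markets with continuous transfers}\label{sec:transfers}

\subsection{Setting}\label{subsec:setting}

There is a finite set $\Omega$ of \textbf{agreements}. The signatories $\NN(w)$ of an agreement $w$ include $r$ and at least one ordinary agent. A contract is any pair $(w,\mathbf t^w)$ in which the payments $\mathbf t^w=(t_i^w)_{i\in\NN(w)}$ are real numbers summing to zero, and it is signed by $\NN(w)$. An outcome is a set of contracts in which no agreement appears twice. We write $\tau(Y)$ for the set of agreements appearing in $Y$, and $\Omega_i$ for the set of agreements that $i$ signs. Utilities take the form
\[
 \uu_i(Y)=\VV_i\Bigl(\tau(Y_i),\,-\sum_{(w,\mathbf t^w)\in Y_i}t_i^w\Bigr),
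\]
where $\VV_i:2^{\Omega_i}\times\R\to\R\cup\{-\infty\}$ and $\VV_i(\varnothing,0)\in\R$. Neither quasilinearity nor monotonicity in money is assumed.

\subsection{Conditions on monetary preferences}

We give $\R\cup\{-\infty\}$ its order topology. Agent $i$ has \textbf{continuous utility} if $\VV_i(\Psi,\cdot)$ is continuous for all $\Psi\subseteq\Omega_i$. It has \textbf{upper semicontinuous utility} if the sets $\{z:\VV_i(\Psi,z)\ge c\}$ are closed for all $\Psi\subseteq\Omega_i$ and $c\in\R$, which is a weaker requirement. It has \textbf{finite willingness to pay} if there is a number $b>0$ such that, for all $\Psi\subseteq\Omega_i$ and $P\in\R$,
\begin{equation}\label{eq:wtp}
 \VV_i(\Psi,-P)\ge\VV_i(\varnothing,0)\quad\Longrightarrow\quad P\le b.
\end{equation}
\citet{H26} lets the bound depend on $i$ and $\Psi$. There are finitely many such pairs, so we lose nothing by using one $b$ for all of them.

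\subsection{Existence}\label{subsec:existence}

The following statement is Proposition~4 of \citet{H26}, with continuity of the regulator's utility weakened to upper semicontinuity.

\begin{proposition}[Existence with continuous transfers]\label{thm:main}
\normalfont
In the market of Section~\ref{subsec:setting}, let every ordinary agent satisfy HIR and have continuous utility, let the regulator have upper semicontinuous utility, and let all agents have finite willingness to pay. Then $\uu_r$ attains a maximum on $\mathcal A$, and every maximizer is setwise stable. In particular, a setwise stable outcome exists. All utilities are finite on $\mathcal A$.
\end{proposition}

Let $\mathcal F\supseteq\mathcal A$ be the family of outcomes that are individually rational for all \emph{ordinary} agents. It contains $\varnothing$ and, by HIR, is closed under taking subsets.

\medskip\noindent\emph{Step 1: $\uu_r$ attains a maximum on $\mathcal F$.}
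It suffices to consider the outcomes $Y\in\mathcal F$ with $\uu_r(Y)\ge\uu_r(\varnothing)$ and, as $\Omega$ is finite, to fix $\tau(Y)=\Psi$. Identify such an outcome with the list $(p_1,\dots,p_n)$ of its ordinary payments, one for each agreement and ordinary signatory. The regulator receives their sum. Each single contract of $Y$ forms an outcome in $\mathcal F$, so its ordinary signatories weakly prefer it to $\varnothing$. Applying \eqref{eq:wtp} to them and to the regulator gives
\begin{equation}\label{eq:simplex}
 p_1\le b,\quad\dots,\quad p_n\le b,\qquad p_1+\dots+p_n\ge-b,
\end{equation}
which defines a simplex.\footnote{The slacks $b-p_k$ are nonnegative and sum to at most $(n+1)b$. For $\Psi=\varnothing$, the simplex is a point.} The outcomes under consideration form a closed subset of it: membership in $\mathcal F$ consists of weak inequalities between continuous functions of the payments, and $\uu_r$ is upper semicontinuous. By the Weierstrass theorem, $\uu_r$ has a maximum on this subset whenever it is nonempty.

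\medskip\noindent\emph{Step 2: the maximizers on $\mathcal F$ and on $\mathcal A$ coincide.}
All subsets of a maximizer on $\mathcal F$ lie in $\mathcal F$, so the regulator strictly prefers none of them. The maximizer therefore lies in $\mathcal A$. Since $\mathcal A\subseteq\mathcal F$, the claim follows.

\medskip\noindent\emph{Step 3: a maximizer $Y$ is setwise stable.}
Suppose $Z$ setwise blocks $Y$ through $Y^*$. Then $Y^*$ is individually rational for the agents in $\NN(Z)$, and every other agent has the same bundle in $Y^*$ as in $Y^*\cap Y\in\mathcal F$. Hence $Y^*\in\mathcal F$. But $r\in\NN(Z)$ gives $\uu_r(Y^*)>\uu_r(Y)$, a contradiction.

\medskip
Finally, $\uu_i(Y)\ge\uu_i(\varnothing)>-\infty$ for all $Y\in\mathcal A$ and $i\in I$. This completes the proof.

\medskip
The proof never asks whether $\mathcal A$ is closed. Under the hypotheses of Proposition~\ref{thm:main}, it need not be.

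\begin{example}[A regulator that cannot run a deficit]\label{ex:budget}
Let $J=\{j\}$ and $\Omega=\{w_1,w_2\}$, and let $p_k$ be the payment of $j$ under $w_k$. Set $\VV_j(\Psi,z)=|\Psi|+z$. An outcome is individually rational for $j$ exactly when each of its payments is at most $1$, so HIR holds. Set
\[
 \VV_r(\Psi,z)=
 \begin{cases}
  \mathrm v(\Psi)+z,&z\ge0,\\
  -\infty,&z<0,
 \end{cases}
 \qquad
 \mathrm v(\varnothing)=\mathrm v(\{w_2\})=0,\quad
 \mathrm v(\{w_1\})=3,\quad
 \mathrm v(\Omega)=1.
\]
The hypotheses of Proposition~\ref{thm:main} hold with $b=2$.

Consider both agreements with $(p_1,p_2)=(-\varepsilon,1)$, where $0<\varepsilon\le1$. The regulator obtains $2-\varepsilon$, against $-\infty$ from $w_1$ alone, $1$ from $w_2$ alone, and $0$ from neither. The outcome thus lies in $\mathcal A$. Its limit $(0,1)$ does not, because $w_1$ alone now gives the regulator $3>2$. The optimum nevertheless exists: it is $w_1$ alone with $p_1=1$.
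\end{example}

\section{Deletion alignment}\label{sec:del}

The next condition is also due to \citet{H26}.

\begin{definition}[Deletion alignment]\label{def:del}
An ordinary agent $i$ is \textbf{covered by DEL} if, for all outcomes $Y$ and all $D\subseteq Y_i$,
\[
 \uu_i(Y\setminus D)>\uu_i(Y)\quad\Longrightarrow\quad\uu_r(Y\setminus D)>\uu_r(Y).
\]
\end{definition}

\begin{proposition}[Existence under deletion alignment]\label{prop:del}
\normalfont
Let the agents in a set $H\subseteq J$ satisfy HIR, and let those in $J\setminus H$ be covered by DEL. Assume one of the following:
\begin{enumerate}[label=(\roman*)]
 \item The market is a finite-contract market.
 \item The market is that of Section~\ref{subsec:setting}, the agents in $H$ have continuous utility, the regulator has upper semicontinuous utility, and all agents have finite willingness to pay.
\end{enumerate}
Then $\uu_r$ attains a maximum on $\mathcal A$, and every maximizer is setwise stable.
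\end{proposition}

We drop the constraints of the agents covered by DEL as well. Let $\mathcal F$ now be the family of outcomes that are individually rational for all agents in $H$. It is again closed under taking subsets. By DEL, an outcome that is individually rational for $r$ is individually rational for every agent in $J\setminus H$, so
\begin{equation}\label{eq:A}
 \mathcal A=\{Y\in\mathcal F:Y\text{ is individually rational for }r\}.
\end{equation}
Steps~2 and~3 therefore apply unchanged once $\uu_r$ has a maximum on $\mathcal F$. In case~(i), the maximum exists because $\mathcal F$ is finite and nonempty. Case~(ii) is settled in the appendix.

Case~(i) is Proposition~8 of \citet{H26}, and taking $H=J$ gives Corollary~1 of that paper. Case~(ii) provides the attainment left open in its Remark~2. The following example shows that attainment cannot come from compactness of $\mathcal A$.

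\begin{example}[Unbounded individually rational transfers]\label{ex:unbounded}
With the agents and agreements of Example~\ref{ex:budget}, set
\[
 \VV_r(\Psi,z)=\VV_j(\Psi,z)=\mathrm v(\Psi)-|z|,
 \qquad
 \mathrm v(\varnothing)=0,\quad
 \mathrm v(\{w_1\})=\mathrm v(\{w_2\})=-1,\quad
 \mathrm v(\Omega)=1.
\]
Both utilities are continuous and satisfy \eqref{eq:wtp} with $b=1$. The agents' net receipts have the same absolute value, so $\uu_r=\uu_j$ and $j$ is covered by DEL. For every real $p$, signing both agreements with payments $(p,-p)$ gives utility $1$, while each proper subset gives at most $0$. All these outcomes lie in $\mathcal A$.
\end{example}

\begin{remark}[The scope of DEL with continuous transfers]
In case~(ii), suppose that each $\VV_r(\Psi,\cdot)$ is nondecreasing. Then an agent $j$ covered by DEL signs no contract at any outcome in $\mathcal A$. Indeed, if $Y_j\ne\varnothing$, obtain $Y'$ from $Y$ by raising a payment from $j$ to $r$ until $j$ pays more than $b$ in total. By \eqref{eq:wtp}, $j$ strictly prefers to delete all of $Y'_j$. Hence $\uu_r(Y\setminus Y_j)=\uu_r(Y'\setminus Y'_j)>\uu_r(Y')\ge\uu_r(Y)$, and $Y\notin\mathcal A$. The extension thus matters only for regulators that do not always welcome additional revenue.
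\end{remark}

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:del}(ii)}

It remains to show that $\uu_r$ has a maximum on $\mathcal F$. For any $Y\in\mathcal F$, a subset of $Y$ that is best for the regulator lies in $\mathcal A$, by \eqref{eq:A}, and is at least as good as $Y$. It is therefore enough to find, for each agreement set $\Psi$ that occurs in $\mathcal A$, an outcome in $\mathcal F$ that the regulator weakly prefers to all $Y\in\mathcal A$ with $\tau(Y)=\Psi$. The best of these finitely many outcomes then maximizes $\uu_r$ on $\mathcal F$.

If all ordinary signatories of the agreements in $\Psi$ belong to $H$, the argument of Step~1 provides such an outcome.

Otherwise, some $j\in J\setminus H$ signs some $w\in\Psi$. At an outcome in $\mathcal A$, each agent pays at most $b$ in total, by \eqref{eq:wtp}, and these totals sum to zero. The regulator's net receipt thus lies in $[-b,|J|\,b]$. Let $z^*$ maximize the upper semicontinuous function $\VV_r(\Psi,\cdot)$ on this interval. Take any $Y\in\mathcal A$ with $\tau(Y)=\Psi$, and change $t_j^w$ and $t_r^w$ by opposite amounts so that the regulator's net receipt becomes $z^*$. No payment of an agent in $H$ changes, so the new outcome lies in $\mathcal F$. It gives the regulator $\VV_r(\Psi,z^*)$, as required.

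\end{document}
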